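# Saturation of Inward Diffusion Limited Aggregation on Nonamenable Graphs, Hyperbolic Groups and Cayley Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study diffusion limited aggregation that grows from the wall of a finite cavity towards a source inside it, with undirected random walkers. On every nonamenable graph of bounded degree, we prove that a linear sum over isolated needles determines the number of particles at saturation, with high probability and up to a power of its logarithm. On such a graph the mean density in any cavity of $n$ sites is at most $C\exp(-c\sqrt{\ln n})$, and superlevel sets of the Green function attain this bound up to the values of the constants. For these sets on a non-elementary hyperbolic group, we show that the linear criterion is asymptotically exact in probability, and we find the typical density up to a bounded factor. On a Cayley tree with any fixed radial bias, we obtain the asymptotic mean number of particles, including its prefactor. This proves the phase diagram conjectured by Hastings and Halsey and answers a question of Majumdar.

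## I. INTRODUCTION

In the diffusion limited aggregation (DLA) of Witten and Sander [1], random walkers arrive one at a time and freeze on contact with a cluster. Protruding tips catch walkers that would otherwise reach the rest of the boundary. This screening is expected to leave the cluster with vanishing density. Computing the density is difficult, because the growth probability at each site depends on the whole cluster.

We consider the inward version of the model, called internal erosion by Levine and Peres [2] and border aggregation by Thacker and Volkov [3]. The initial cluster is the complement of a finite cavity $D$, and walkers start from a source in $D$. The cavity is *saturated* when the source joins the cluster. Let $N$ be the number of particles used, so that $\rho=\mathbb EN/|D|$ is the mean density. How small is $\rho$ in a large cavity?

The answer is known for a Cayley tree of $l$ levels when the walkers can only move away from the root, a model due to Bradley and Strenski [4]. Distinct subtrees then evolve independently, and $N$ is dual to the height of a digital search tree, studied by Aldous and Shields [5]. Majumdar [6] allowed $m$ branches at each node and $b$ particles at each site. He dropped the nonlinear terms from the recursion for the law of $N$ and located a traveling front where the linear solution is of order one. This nonrigorous criterion gave $\rho\approx m^{-\sqrt{2l/b}}$. For $m=2$ and $b=1$, Janson and Thacker [7] used the results of Drmota, Fuchs, Hwang and Neininger [8] to prove that

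$$\mathbb EN\sim e^{-1}\sqrt l\;2^{\,l-\sqrt{2l}}. \tag{1}$$

Cooper and Frieze [9] treated directed walkers on $m$-ary trees and other layered graphs.

Once a walker can turn back, branches screen each other at a distance and the recursion no longer closes. Hastings and Halsey [10] studied this case on the binary tree, with weight $\gamma$ for a step to the parent and weight $1$ for a step to each child. From an extremal argument and simulations they conjectured that

$$\mathbb EN\asymp\begin{cases}\sqrt l\;2^{\,l-\sqrt{2l}},&\gamma<2,\\ 2^{\,l-\sqrt{2l}},&\gamma=2,\\ \sqrt l\;2^{\,l-\sqrt{2l\log_2\gamma}},&\gamma>2.\end{cases} \tag{2}$$

The first open problem in Ref. [6] asks whether the front method extends to such undirected models.

We show that it does, and that it does not need a tree. We replace the linearized recursion by a sum over *needles*, which are paths of particles each grown as if no other particle were present. The results are as follows.

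1. On any nonamenable graph of bounded degree and in any cavity, $N$ lies, with high probability, within a polylogarithmic factor of the time at which this sum reaches one (Theorem 1).
2. On any such graph, the largest value of $\mathbb EN$ among cavities of at most $n$ sites is $n\exp[-\Theta(\sqrt{\ln n})]$ (Theorem 2).
3. For Green balls in any non-elementary hyperbolic group, the criterion gives $N$ up to a factor tending to one in probability. We also identify the constant in the stretched exponential and the power of its prefactor (Theorem 3).
4. All three cases of Eq. (2) hold, with explicit constants and for all $m$ and $b$ (Theorem 4). For example, simple random walk on the binary tree uses asymptotically $2/3$ of the number of particles in Eq. (1).

The idea that one rare needle triggers saturation comes from Hastings and Halsey [10]. Bounding the speed of DLA by a sum over paths goes back to Kesten [11], and Benjamini and Yadin [12] used it on expanders and nonamenable graphs. That method bounds $N$ from below. Our main task is the opposite bound, which requires showing that the rest of the cluster does not screen the needles. Green balls were used for internal DLA by Blachère and Brofferio [13].

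Section II defines the model and proves the front criterion. Section III derives the density law. Section IV treats hyperbolic groups, and Section V treats the tree with biased hopping. Section VI lists some remaining questions. The estimates on a single random walk are proved in the Appendix.

## II. THE $b$-DLA MODEL ON A NONAMENABLE GRAPH AND ITS LINEAR FRONT

For a set $S$ of sites, let $\partial S$ be the set of sites outside $S$ adjacent to $S$, and let $\bar S=S\cup\partial S$. We work on an infinite connected graph with degrees $d_x\le\Delta$ that is *nonamenable*: for some $\iota>0$,

$$|\partial S|\ge\iota|S|\quad\text{for every finite }S. \tag{3}$$

In particular $\Delta\ge3$. The transition operator $P$ of simple random walk then has norm $\beta<1$ on the degree-weighted space $\ell^2$ [14, Chap. 6]. Hence $p_k(x,y)\le\sqrt\Delta\,\beta^k$.

Fix a source $o$, a finite cavity $D\ni o$, and integer capacities $1\le b_x\le\bar b$. The initial cluster is $A_0=D^c$. When the cluster is $A$, the next particle performs simple random walk from $o$ and stops on its first visit to $\partial A$, time zero included. A site $x$ becomes *full*, and joins the cluster, when it holds $b_x$ particles. The process ends after $N$ particles, when $o$ is full. Ordinary DLA has $b_x=1$.

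Positive constants $c,C$ may change from line to line. In Sections II and III they depend only on the graph and $\bar b$.

Let $h_A(x)$ be the probability that a particle stops at $x$. A larger cluster only adds obstacles, so

$$h_{A'}(x)\le h_A(x)\qquad(A\subset A',\ x\in\partial A). \tag{4}$$

With $G=\sum_kp_k$, define the potential and its superlevel sets by

$$g(x)=G(o,x)/d_x=G(x,o)/d_o,\qquad B_\theta=\{x:g(x)\ge\theta\}.$$

The function $g$ is superharmonic and has its maximum $g(o)\ge1/\Delta$ at the source. Also,

$$\mathbb P(\text{a walk from }o\text{ visits }x)\le\Delta g(x),\qquad g(y)\le\Delta g(x)\ \text{ for }y\sim x. \tag{5}$$

We always take $0<\theta\le g(o)$. The following facts are proved in the Appendix.

**Lemma 1.**

(a) $c/\theta\le|B_\theta|\le C/\theta$.

(b) Conditioned on stopping at $x$, a particle makes at most $C[1+\ln(1/h_A(x))]$ steps on average.

(c) If a path of length $k\ge1$ from $z$ to $x\in\partial A$ meets $\bar A$ only at $x$, then $h_A(x)\ge\Delta^{-k}[g(z)-\Delta\max_Ag]$.

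(d) From any state in which the cluster meets $B_\theta$, the mean number of remaining particles is at most $C\theta^{-1}\ln^2(2+1/\theta)$.

Suppose that $A_0\cap B_\theta=\emptyset$. A *$\theta$-needle* is a self-avoiding path $\xi=(x_1,\dots,x_J)$ in $D$ that starts in $\partial A_0$ and meets $B_\theta$ exactly at $x_J$. Put

$$h_j=h_{A_0\cup\{x_1,\dots,x_{j-1}\}}(x_j),\qquad Q=\sum_jb_{x_j},\qquad w(\xi)=\prod_jh_j^{\,b_{x_j}}.$$

By Eq. (5), $g(x_j)<\Delta\theta$ and $h_j\le\Delta^2\theta$. The quantity that replaces the linear solution of Ref. [6] is

$$\Lambda(t,\theta)=\sum_{\theta\text{-needles }\xi}\binom tQ\,w(\xi). \tag{6}$$

It includes the screening of a needle by the wall and by itself, but no interaction between needles. We set $\Lambda=\infty$ if $A_0$ meets $B_\theta$.

Let $\sigma_\theta\le N$ be the number of particles used when the cluster first meets $B_\theta$. The *predecessor* of a full site is the neighbor that entered the cluster first. All particles at a site arrive after its predecessor has entered. Following predecessors back from the first full site of $B_\theta$ therefore gives a $\theta$-needle whose sites were filled in order. For prescribed indices of its $Q$ particles, this has probability at most $w(\xi)$, by Eq. (4) and successive conditioning. Thus

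$$\mathbb P(\sigma_\theta\le t)\le\Lambda(t,\theta). \tag{7}$$

For the converse we use the process *capped at* a level $\Theta\ge\theta$, in which the sites of $B_\Theta$ have infinite capacity. Its first $\sigma_\Theta$ particles stop at the same sites as in the original process.

**Proposition 1.** Let $t^{-2}\le\theta\le\Delta^{-5}/t$, and suppose that $\Lambda=\Lambda(t,\theta)$ is positive and finite. Suppose that each site of $D$ belongs to the capped cluster at time $t$ with probability at most $\delta$. Then, with probability at least

$$1-C\left[(t\theta+\delta)\ln^2t+1/\Lambda\right],$$

at least $\Lambda/2$ sites $x\in B_\theta$ hold $b_x$ or more particles at time $t$ in the capped process.

*Proof.* Call a needle *regular* if $t^Qw\ge t^{-3}\Delta^{-2Q}$. There are at most $|B_\theta|\Delta^J$ needles of length $J$, and $Q\ge J$. So the irregular needles contribute at most $Ct^{-3}/\theta\le C/t$ to $\Lambda$. Every needle has $t^Qw\le\Delta^{-3Q}$, so regular needles satisfy

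$$Q\le3\ln t,\qquad\ln(1/w)\le C\ln^2t. \tag{8}$$

Call $\xi$ *clean* if exactly $Q$ of the first $t$ particles stop in $\bar\xi$, the first $b_{x_1}$ of them at $x_1$, the next $b_{x_2}$ at $x_2$, and so on. Let $Y$ count the clean regular needles.

Two distinct clean needles are disjoint. Indeed, all sites of a clean needle hold particles and no site of its outer boundary does. If two of them meet, connectivity forces them to have the same sites, and the arrival times fix the order. The conditioning used for Eq. (7) applies to one needle or to two disjoint needles, and gives

$$\mathbb EY\le\Lambda,\qquad\mathbb E\,Y(Y-1)\le\Lambda^2. \tag{9}$$

To bound $\mathbb EY$ from below, generate the process from $t$ independent infinite walks. Fix a regular needle and $Q$ indices, and call the walks with these indices *special*. Condition each special walk to stop at its assigned site $x_j$ against the cluster $A_0\cup\{x_1,\dots,x_{j-1}\}$. This event has probability $w(\xi)$.

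Let $W$ consist of the sites on or adjacent to these stopped trajectories. By Lemma 1(b) and Eq. (8), its conditional mean size is at most $C\ln^2t$. The other $t-Q$ walks are independent of $W$. Run a capped process with those walks alone, and call it the background. Consider two bad events.

* One of the other walks ever visits $\bar\xi$. By Eqs. (5) and (8), this has probability at most $Ct\theta\ln t$.
* The background cluster meets $W\cap D$. This has probability at most $C\delta\ln^2t$.

Suppose neither occurs, and release all $t$ walks in order. By induction, every other particle stops where it stopped in the background, since it never comes next to $\xi$. Every special particle stops at its assigned site, since its trajectory never comes next to a site added by the background. So $\xi$ is clean, with the prescribed indices.

Different index sets give disjoint events. Summing over them and over regular needles gives

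$$\Lambda-\mathbb EY\le C\Lambda(t\theta+\delta)\ln^2t+C/t.$$

By Eq. (9), $\mathbb E(Y-\Lambda)^2\le\Lambda+2\Lambda(\Lambda-\mathbb EY)$. Chebyshev's inequality now bounds $\mathbb P(Y<\Lambda/2)$ as required. Clean needles have distinct endpoints in $B_\theta$, which finishes the proof. ∎

When $\Theta=\theta$, Eq. (5) allows $\delta=\Delta t\theta$. Hence

$$\mathbb P(\sigma_\theta>t)\le C\left[t\theta\ln^2t+1/\Lambda(t,\theta)\right]\qquad(t^{-2}\le\theta\le\Delta^{-5}/t). \tag{10}$$

We need two monotonicity properties. First, if every $\theta$-needle has $Q\ge q$, comparison of binomial coefficients gives

$$\Lambda(t',\theta)\ge(t'/t)^q\Lambda(t,\theta)\qquad(t'\ge t). \tag{11}$$

Second, $\Lambda(t,\theta)\le\Lambda(t,\theta')$ when $\theta'\le\theta\le\Delta^{-4}/t$. To see this, cut each $\theta$-needle at its first site in $B_{\theta'}$. Each removed site has at most $\Delta$ possible positions and contributes a factor at most $t\Delta^2\theta\le\Delta^{-2}$. So the extensions of a given $\theta'$-needle have total weight at most its own.

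We can now define the front:

$$\theta_t=\frac{1}{\Delta^5\,t\,(\ln3t)^4},\qquad\Lambda(t)=\Lambda(t,\theta_t),\qquad t^*=\min\{t\ge1:\Lambda(t)\ge1\}. \tag{12}$$

The function $\Lambda(t)$ is nondecreasing and eventually infinite.

**Theorem 1.** On a nonamenable graph of bounded degree, for every cavity and all capacities bounded by $\bar b$ such that $t^*\ge2$,

$$\mathbb P\left(t^*/\ln t^*\le N\le t^*\ln^7t^*\right)\ge1-C/\ln t^*.$$

*Proof.* We may assume that $t^*$ is large. Eqs. (7) and (11), with $\theta=\theta_{t^*-1}$ and $q=1$, give $\mathbb P(N\le s)\le s/(t^*-1)$ for $s<t^*$. This proves the lower bound.

Next take $\theta=\theta_{t^*}$ and $t=\lceil\ln t^*\rceil t^*$. Then $\Lambda(t,\theta)\ge\ln t^*$, so Eq. (10) gives $\mathbb P(\sigma_\theta>t)\le C/\ln t^*$. By Lemma 1(d), $\mathbb E(N-\sigma_\theta)\le Ct^*\ln^6t^*$. Markov's inequality proves the upper bound. ∎

## III. UNIVERSALITY OF THE STRETCHED EXPONENTIAL

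Shortest paths supply enough needles to bound the density in every cavity.

**Lemma 2.** Suppose that $A_0\cap B_\theta=\emptyset$ and that $M$ sites of $B_{2\Delta\theta}$ lie within distance $k$ of $A_0$. If $\bar bk\le t\le1/\theta$, then

$$\Lambda(t,\theta)\ge M\exp\{-Ck[k+\ln(1/t\theta)]\}.$$

*Proof.* For each such site $z$, take a shortest path from $A_0$ to $z$ and cut it at its first site in $B_\theta$. This gives a needle that ends before $z$. The part of the path beyond $x_j$ is not adjacent to $A_0\cup\{x_1,\dots,x_{j-1}\}$, so Lemma 1(c) gives $h_j\ge\Delta^{-k}\theta$. Each needle arises from at most $\Delta^{k+1}$ sites $z$. Now use $Q\le\bar bk$ and $\binom tQ\ge(t/Q)^Q$. ∎

Write $\varphi(x)=\ln[g(o)/g(x)]$ for the Green distance from the source. The *Green ball* $D_R=\{\varphi\le R\}$ has $|D_R|\asymp e^R$ by Lemma 1(a).

**Theorem 2.** On a nonamenable graph of bounded degree, with capacities bounded by $\bar b$, every cavity of at most $n$ sites satisfies

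$$\mathbb EN\le Cn\,e^{-c\sqrt{\ln n}}. \tag{13}$$

If $R=\min_{x\notin D}\varphi(x)$, then also

$$c\,e^{R-C\sqrt R}\le\mathbb EN\le C(1+R)^2e^R. \tag{14}$$

In particular, large Green balls have $\ln(1/\rho)\asymp\sqrt{\ln|D|}$, so Eq. (13) is sharp up to its constants on every such graph.

*Proof.* For Eq. (13), let $n$ be large and put

$$K=\varepsilon\sqrt{\ln n},\qquad\theta=e^K/n,\qquad t=\lfloor1/(\theta\ln^3n)\rfloor.$$

Suppose $A_0$ misses $B_\theta$, since otherwise $\sigma_\theta=0$. The set of sites at distance more than $k$ from $A_0$ has its $k$-neighborhood inside $D$. By Eq. (3), this set has at most $n(1+\iota)^{-k}$ elements. On the other hand, $|B_{2\Delta\theta}|\ge cne^{-K}$. For $k=\lceil CK\rceil$, at least half of $B_{2\Delta\theta}$ therefore lies within distance $k$ of $A_0$.

Lemma 2 gives $\Lambda(t,\theta)\ge ne^{-CK^2}\ge\sqrt n$ if $\varepsilon$ is a small enough constant. By Eq. (10), $\mathbb P(\sigma_\theta>t)\le1/2$. If $\sigma_\theta>t$, what remains is a cavity of at most $n$ sites with residual capacities in $[1,\bar b]$, and the same estimate applies again. Hence $\mathbb E\sigma_\theta\le2t$. Lemma 1(d) now gives $\mathbb EN\le Cne^{-K}\ln^2n$, which implies Eq. (13).

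The upper bound in Eq. (14) is Lemma 1(d). For the lower bound, let $R$ be large and put

$$k=\lceil3\sqrt R\rceil,\qquad\theta=\Delta^kg(o)e^{-R},\qquad t=\lfloor\Delta^{-4}/\theta\rfloor.$$

By Eq. (5), every $\theta$-needle has $J\ge k$ and $th_j\le\Delta^{-2}\min(1,\Delta^{j-k})$. Therefore

$$\Lambda(t,\theta)\le|B_\theta|\,\Delta^{-k(k-1)/2}\sum_{J\ge k}\Delta^{-J}\le\tfrac12.$$

Eq. (7) gives $\mathbb EN\ge t/2$. ∎

## IV. THE MODEL ON A HYPERBOLIC GROUP

Let the graph be the Cayley graph of a non-elementary Gromov hyperbolic group with respect to any finite symmetric generating set. It is nonamenable. Take $o$ to be the identity, and write $|x|$ for word length. The Green distance satisfies

$$\varphi(xy)\le\varphi(x)+\varphi(y),\qquad c|x|-C\le\varphi(x)\le|x|\ln\Delta.$$

These follow from the strong Markov property, the bound on $p_k$, and Eq. (5). So $\Phi_k=\max_{|x|\le k}\varphi(x)$ is subadditive, and

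$$\kappa=\lim_{k\to\infty}\Phi_k/k \tag{15}$$

is positive and finite. It is the steepest rate at which $\ln g$ can fall along a long path. On the $(m+1)$-regular tree, $\kappa=\ln m$.

We allow quenched disorder, as suggested for the directed model in Ref. [6]. The capacities are independent, identically distributed and bounded, and $b$ is their smallest possible value. Constant capacity is a special case. Constants may now also depend on the capacity law.

**Theorem 3.** For the Green ball $D_R$ in this setting, there is a constant $C$ such that, with probability tending to one as $R\to\infty$,

$$\left|\frac N{t^*}-1\right|\le\frac{C\ln^2R}{\sqrt R},\qquad C^{-1}\le\frac{t^*}{\sqrt R\,\exp\left(R-\sqrt{2\kappa R/b}\right)}\le C. \tag{16}$$

Thus the typical density is $N/|D_R|\asymp\sqrt R\,e^{-\sqrt{2\kappa R/b}}$.

*Proof.* We use two published facts. The first is Ancona's inequality [15; 16, Theorem 2.3], in the form

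$$\varphi(xy)\ge\varphi(x)+\varphi(y)-C(K)\quad\text{if }|xy|\ge|x|+|y|-K. \tag{17}$$

The condition places $x$ within bounded distance of a geodesic from $o$ to $xy$. The second fact is that for all $x,y$ there is an $a$ with $|a|\le C$ and $|xay|\ge|x|+|y|$ [16, Lemma 2.4]. For this $a$, Eq. (17) gives

$$\varphi(xay)\ge\varphi(x)+\varphi(y)-C. \tag{18}$$

*Step 1: the potential inside the cavity.* Eq. (18) implies $\Phi_{j+k}\ge\Phi_j+\Phi_k-C$. By Fekete's lemma, $\kappa k\le\Phi_k\le\kappa k+C$.

For $x\in D_R$, subadditivity gives $R<\varphi(x)+\Phi_{d(x,A_0)}$. Conversely, choose $k=\lceil(R-\varphi(x)+C')/\kappa\rceil$ with $C'$ a large constant, and choose $y$ attaining $\Phi_k$. Then $xay\notin D_R$ by Eq. (18), so $d(x,A_0)\le k+C$. Together these bounds show that

$$g(x)\asymp\exp[-R+\kappa\,d(x,A_0)]\qquad(x\in D_R). \tag{19}$$

Applying Eq. (17) along a geodesic from $x$ to $o$ also gives

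$$d(x,B_\theta)\le C[1+\ln(\theta/g(x))]\qquad(g(x)\le\theta\le g(o)). \tag{20}$$

*Step 2: the position of the front.* Put $y_0=\sqrt{2\kappa R/b}$. For fixed real $s$, let $y=y_0+s$, $t=\lfloor\sqrt R\,e^{R-y}\rfloor$ and $\theta=\theta_t$. We claim that, with probability tending to one,

$$\ln\Lambda(t)=R-\frac{by^2}{2\kappa}+O(\sqrt R). \tag{21}$$

The implied constant will not depend on $s$ once $R$ is large. Both bounds use the following consequence of Stirling's formula, valid for $J=y/\kappa+O(\ln R)$:

$$\frac1{(bJ)!}\prod_{j\le J}\left(\sqrt R\,e^{\kappa j-y}\right)^b=\exp\left[-\frac{by^2}{2\kappa}+O(\sqrt R)\right]. \tag{22}$$

By Eq. (19), every $\theta$-needle has $th_j\le C\sqrt R\,e^{\kappa j-y}$ and length at least some $J_0=y/\kappa-O(\ln R)$. Use $\binom tQ\le t^Q/(bJ_0)!$. Keep $b$ factors $th_j$ at each of the first $J_0$ sites, and bound every other factor by $\Delta^{-3}$. There are at most $Ce^R\Delta^{J_0}$ choices of the first $J_0$ sites, and the sum over continuations is at most $2$. Eq. (22) gives the upper bound in Eq. (21).

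For the lower bound, let $K$ be a large constant. By Eq. (3) and Lemma 1(a), the set $\partial B_{\Delta^{K+2}\theta}$ has $e^{R-O(\sqrt R)}$ sites. Take a shortest path from $A_0$ to each of them. Along it, $g(x_j)\asymp e^{-R+\kappa j}$ by Eq. (19). It first meets $B_\theta$ after $y/\kappa+O(\ln R)$ steps, with at least $K$ steps remaining. For the needle obtained by cutting it there, Lemma 1(c) with $z=x_{j+K}$ gives $h_j\ge ce^{-R+\kappa j}$.

Each of these paths meets at most $e^{O(\sqrt R)}$ others, so we can select $e^{R-O(\sqrt R)}$ disjoint needles. Independently, each has all its capacities equal to $b$ with probability $e^{-O(\sqrt R)}$. With probability tending to one, $e^{R-O(\sqrt R)}$ of them do. Eq. (22) gives the lower bound in Eq. (21).

The right side of Eq. (21) is $-sby_0/\kappa+O(\sqrt R)$. Take $s$ to be a large positive constant and then a large negative one. Since $\Lambda(t)$ is nondecreasing, this proves the second part of Eq. (16). From now on we fix capacities for which it holds.

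*Step 3: the front is sharp.* Put $\varepsilon=K_1\ln^2R/\sqrt R$, where $K_1$ is a large constant. The needles at levels $\theta_{t^*-1}$ and $\theta_{t^*}$ have $Q\ge c\sqrt R$. Eqs. (7) and (11) give

$$\mathbb P\left(N\le(1-\varepsilon)(t^*-1)\right)\le(1-\varepsilon)^{c\sqrt R}\to0.$$

For the upper bound, let

$$t=\lceil(1+\varepsilon)t^*\rceil,\qquad\theta=\theta_{t^*},\qquad\Theta=\frac{\sqrt R}{t\ln R}.$$

Eq. (11) gives $\Lambda(t,\theta)\ge\exp(cK_1\ln^2R)$.

In the process capped at $\Theta$ we may take $\delta=e^{-c\sqrt R}$. Indeed, by Eqs. (5) and (19), a site within distance $y_0/(2\kappa)$ of $A_0$ is visited by time $t$ with probability at most $C\sqrt R\,e^{-y_0/2}$. Any other site can join the cluster only at the end of a chain of $J\ge y_0/(2\kappa)$ sites outside $B_\Theta$, filled in order. This has probability at most

$$\sum_{J\ge y_0/(2\kappa)}\Delta^J\binom tJ(\Delta\Theta)^J\le\sum_{J\ge y_0/(2\kappa)}\left(\frac C{\ln R}\right)^J.$$

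By Proposition 1, with probability tending to one, either $\sigma_\Theta\le t$ or the original cluster at time $t$ contains at least $\frac12\exp(cK_1\ln^2R)$ sites of $B_\theta$.

Suppose that $\sigma_\Theta>t$ and the second alternative holds. Since $\Theta/\theta\le R^5$, Eq. (20) puts each of these sites within distance $k=O(\ln R)$ of $B_{2\Delta\Theta}$. At most $\Delta^{k+1}$ of them are that close to any one site. Apply Lemma 2 to the remaining cavity, with $t'=\lfloor1/(\Theta R^3)\rfloor$ particles. Its needle sum at level $\Theta$ is at least $\exp[(cK_1-C)\ln^2R]$, which diverges if $K_1$ is large. By Eq. (10), we conclude that $\sigma_\Theta\le t+t'\le(1+2\varepsilon)t^*$ with probability tending to one.

*Step 4: from level $\Theta$ to the source.* Suppose that the cluster meets $B_\mu$ but not $B_{2\mu}$, where $4\Delta\mu\le g(o)$. By Eq. (20), its distance to $B_{4\Delta\mu}$ is bounded by a constant. Choose a path realizing this distance.

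As long as the distance is unchanged and the cluster misses $B_{2\mu}$, Lemma 1(c) shows that each particle stops at the first site of the path with probability at least $c\mu$. After at most $\bar b$ such arrivals the distance decreases. Reaching $B_{2\mu}$ therefore takes at most $C/\mu$ particles on average.

Sum over $\mu=\Theta,2\Theta,\dots$, and use Lemma 1(d) once $4\Delta\mu>g(o)$. This gives $\mathbb E(N-\sigma_\Theta)\le C/\Theta=o(\varepsilon t^*)$. Markov's inequality completes the proof. ∎

## V. THE CAYLEY TREE WITH BIASED HOPPING

Consider a tree of $l$ levels in which each internal site has $m\ge2$ children and each site has capacity $b$. The leaves have height $1$ and the root has height $l$. A site is *sticky* if it is a leaf or has a full child. Each particle starts at the root and stops at the first sticky site it visits. It steps to the parent with weight $\gamma>0$ and to each child with weight $1$.

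For $\gamma=1$ this is the model of Section II. For $m=2$ and $b=1$ it is the model of Hastings and Halsey: their occupied sites are our sticky sites, and their particle count is $N-1$. When $\gamma\ge m$ the walk on the infinite tree is recurrent, so we need a separate argument. Constants in this section depend on $m$, $b$ and $\gamma$.

Put

$$\lambda=\max(m,\gamma),\qquad J=\sqrt{\frac{2l\ln m}{b\ln\lambda}},\qquad a=\max(0,1-\gamma/m).$$

Let $u$ be the unique root in $(0,1)$ of $u/(1-u)=\gamma u+(m-1)a$, and set

$$\alpha=\begin{cases}1+\gamma u/(m-\gamma),&\gamma<m,\\ 1-1/m,&\gamma=m,\\ (\gamma-1)/(\gamma-m),&\gamma>m,\end{cases}\qquad T=\frac b\alpha\,\lambda^{1/2-J}\times\begin{cases}J/e,&\gamma\ne m,\\ 1,&\gamma=m.\end{cases} \tag{23}$$

**Theorem 4.** For fixed $m\ge2$, $b\ge1$ and $\gamma>0$, the ratio $N/(m^{l-1}T)$ tends to $1$ in $L^1$ as $l\to\infty$. In particular, Eq. (2) holds for every $\gamma>0$.

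For example, simple random walk has $\alpha=1+1/m$, so

$$\mathbb EN\sim\frac{\sqrt{2bml}}{e(m+1)}\;m^{\,l-\sqrt{2l/b}}. \tag{24}$$

At the critical point $\gamma=m=2$, with $b=1$, we get $\mathbb EN\sim\sqrt2\;2^{\,l-\sqrt{2l}}$.

*Proof. Step 1: currents.* Give conductance $\gamma^{j-1}$ to the edges between heights $j$ and $j+1$, and let

$$V_j=\sum_{i=0}^{j-2}(m/\gamma)^i.$$

Hold the root at potential $V_l$ and ground all sticky sites. In continuous time, deposit particles at each sticky site at a rate equal to the current flowing into it. The hitting distribution of the walk is proportional to these currents [14, Chap. 2], so the sequence of deposits is our model. Let $\tau$ be the time at which the root becomes sticky. Exactly $b$ further particles are then needed.

Initially the potential at height $j$ is $V_j$, and each leaf draws unit current. By the maximum principle, the current into a sticky site at height $j<l$ is largest when only that site and the leaves are grounded. By superposition, this largest current is

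$$r_j=m^{j-1}+V_j\gamma^{j-1}u_j.$$

Here $\gamma^{j-1}u_j$ is the effective conductance from the site, through its parent, to the root and the leaves. The series and parallel laws give

$$u_{l-1}=1,\qquad u_j=\psi\big(\gamma u_{j+1}+(m-1)a_j\big),$$

where $\psi(x)=x/(1+x)$ and $a_j=(m/\gamma)^{j-1}/V_{j+1}$.

The sequence $a_j$ decreases to $a$, so $u\le u_j\le1$ by downward induction. For fixed $k<l-j$, the number $u_j$ is at most the $k$-th iterate, started at $1$, of $x\mapsto\psi(\gamma x+(m-1)a_j)$. Letting $j\to\infty$ and then $k\to\infty$ shows that $u_j\to u$ as $\min(j,l-j)\to\infty$. For $\gamma\ge m$ we have $u=1-1/\gamma$. Hence, in the same limit,

$$r_j\sim\alpha\lambda^{j-1}\quad(\gamma\ne m),\qquad r_j\sim\alpha j\lambda^{j-1}\quad(\gamma=m). \tag{25}$$

For all $j<l$, the same formulas hold up to bounded factors.

Attach to each site of height $j<l$ an independent Poisson clock of rate $r_j$, with independent uniform marks. Accept a ring at a sticky site when its mark is at most the present current divided by $r_j$. This constructs the process. The *unscreened* process instead accepts every ring at a sticky site that is not yet full. By induction, its sets of full and sticky sites contain those of the true process.

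*Step 2: a single line.* Put $J_0=\lfloor J-10\ln l\rfloor$ and $J_1=\lceil J+10\ln l\rceil$. The unscreened time needed to fill one ancestral line in order, from its leaf to height $J_1-1$, is

$$Z=\sum_{j<J_1}\sum_{i=1}^bE_{ij}/r_j,$$

where the $E_{ij}$ are independent unit exponentials. We claim that for fixed $x>0$,

$$\ln\left[m^{l-1}\,\mathbb P(Z\le xT)\right]=bJ\ln x+o(\sqrt l). \tag{26}$$

Write $t=xT$. Integrating the density of the terms with $j\le J_0$ over a simplex gives

$$\mathbb P(Z\le t)\le\frac1{(bJ_0)!}\prod_{j\le J_0}(tr_j)^b.$$

The reverse bound holds up to a factor $e^{-O(\ln^2l)}$. To see this, allow those terms total time $t(1-1/l)$. Since $tr_j\le1$ for $j\le J_0$, this loses only a bounded factor. Allow each of the other $O(\ln l)$ terms time $t/l^2$, which costs a factor $l^{-O(1)}$ each.

By Eq. (25) and Stirling's formula, the logarithm of the displayed bound is

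$$b\sum_{j\le J_0}\ln\left(x\lambda^{j-J-1/2}\right)+o(\sqrt l)=bJ\ln x-\tfrac b2J^2\ln\lambda+o(\sqrt l).$$

Since $\frac b2J^2\ln\lambda=l\ln m$, this proves Eq. (26). A union bound over the leaves in the unscreened process now gives

$$\mathbb P\big(\tau\le(1-\varepsilon)T\big)\to0\qquad(0<\varepsilon<1). \tag{27}$$

*Step 3: a line in the presence of screening.* Put $H=\lfloor l^{2/3}\rfloor$ and $t=(1+\varepsilon)T$. Consider the same process on a separate tree of $H$ levels, with its root held at $V_H$. Use this tree's own rates $r_j$ in the clocks and in $Z$. Since $H-J_1\to\infty$, Eq. (26) still holds. We show that the probability $p$ of having a sticky site at height $J_1$ by time $t$ satisfies

$$p\ge\tfrac12\,m^{H-1}\,\mathbb P\big(Z\le(1-1/l)t\big). \tag{28}$$

Let $\pi_h=\prod_{j\le h}\min(1,tr_j)$. A given site of height $h$ is full at time $t$ in the unscreened process with probability at most $m^{h-1}\pi_h$. We have $tr_j\le e^{-c\sqrt l}$ for $j\le J/2$, and therefore $\pi_h\le e^{-cl}$ for $h\ge J/2$. Since $H=o(l)$, for every fixed $K$ and large $l$,

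$$\sum_{1\le h<H}K^h\pi_h+m^H\pi_{J_1-1}\le e^{-c\sqrt l}. \tag{29}$$

Fix a leaf and its ancestral line. The rest of the tree consists of side branches attached to this line. Call the line *good* if the following hold in the unscreened process at time $t$.

* No side branch has a full top site or a full site of height $J_1-1$.
* Each side branch has conductance to ground, measured from the line, at most $1+l^{-2}$ times its initial value.

The first condition fails with probability at most $e^{-c\sqrt l}$, by Eq. (29).

For the second, take a branch whose top has height $i$, and hold its attachment point at $V_{i+1}$. It initially draws current $m^{i-1}$. Grounding more sites only lowers potentials. So its leaves still draw at most $m^{i-1}$ in total, and a sticky site of height $h+1$ draws at most $\gamma^hV_{h+2}\le C^h$. The mean number of the latter sites is at most $m^{i-1}\pi_h$. The mean relative increase in conductance is therefore at most $\sum_hC^h\pi_h$.

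By Eq. (29), Markov's inequality and a union bound over the branches, the line is good with probability at least $1/2$. This event depends only on clocks off the line.

Along a good line, the network is a ladder whose side conductances have grown by a factor at most $1+l^{-2}$. The ratio of consecutive potentials above the tip has the form $c_e/(c_e+c_{\downarrow})$. Here $c_e$ is the conductance of the edge and $c_\downarrow$ is the total conductance to ground below it. Since $c_\downarrow$ has grown by at most the same factor, the tip at height $j$ draws current at least

$$(1+l^{-2})^{-H}r_j\ge(1-1/l)r_j.$$

So all rings at the tip with marks at most $1-1/l$ are accepted. Independently of goodness, such rings suffice to fill the line to height $J_1-1$ by time $t$ with probability $\mathbb P(Z\le(1-1/l)t)$.

The events that a line is good and is filled in this way are disjoint for different leaves, by the first condition of goodness. Summing over the leaves proves Eq. (28).

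*Step 4: the whole tree.* Divide the lower part of the original tree into $m^{l-H}$ blocks rooted at height $H$. Until a site of height $J_1$ is sticky, comparison with grounding that entire level shows that every block root has potential at least

$$V_l\,\frac{V_H-V_{J_1}}{V_l-V_{J_1}}=(1-o(1))V_H.$$

All rates in a block are proportional to the potential at its root. We can therefore construct the blocks from independent copies of the process in Step 3, each run on its own clock with speed at least $1-o(1)$. By Eqs. (26) and (28), the probability that height $J_1$ has not been reached by time $(1+2\varepsilon)T$ is at most

$$(1-p)^{m^{l-H}}\le\exp\left(-e^{c\sqrt l}\right),$$

where $c$ now also depends on $\varepsilon$.

Afterwards, a highest sticky site, at height $j\ge J_1$, draws at least the current it would draw if its whole level were grounded. This current is

$$m^{j-1}\frac{V_l}{V_l-V_j}\ge c\lambda^j\ge c\,l^6/T.$$

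Fix one such site until the greatest sticky height increases. At most $bl$ arrivals at the sites so chosen make the root sticky. Each wait exceeds $T/l^3$ with conditional probability at most $e^{-cl^3}$. Thus, for large $l$,

$$\mathbb P\big(\tau>(1+3\varepsilon)T\big)\le e^{-l^2}. \tag{30}$$

*Step 5: counting particles.* Before $\tau$ the total current is at least its initial value $m^{l-1}$. Comparison with a Poisson process, together with Eq. (27), gives $N\ge(1-2\varepsilon)m^{l-1}T$ with probability tending to one.

By time $t$, the leaves receive at most $m^{l-1}t$ particles on average. The mean number of sites of height $2$ that have received a particle is at most $m^{l-1}r_2t^2$. Every particle above the leaves lies on the ancestral line of such a site, and a line holds at most $bl$ particles.

Take $t=(1+3\varepsilon)T$, so that $lt\to0$. Using Eq. (30) and the deterministic bound $N\le bm^l$, we obtain

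$$\mathbb EN\le(1+3\varepsilon+o(1))\,m^{l-1}T.$$

Since $\varepsilon$ is arbitrary, the lower bound in probability and the upper bound on the mean give convergence in $L^1$. ∎

## VI. CONCLUSIONS

The stretched exponential density first found for directed aggregation on a tree occurs for undirected inward DLA on every nonamenable graph of bounded degree. The reason is that a needle is built by few walkers with short trajectories, while the rest of the cluster is still sparse. Interactions between needles can then be neglected, which justifies the linear front criterion. On the tree, a radial bias changes the current drawn by an isolated tip, Eq. (25), and this produces the Hastings–Halsey transition.

Several questions remain.

*Fluctuations.* Theorem 3 confines the relative fluctuations of $N$ to $O(\ln^2R/\sqrt R)$ in probability. We expect the true order to be $R^{-1/2}$. We have not proved a limit law, nor the corresponding asymptotics of $\mathbb EN$ on a general hyperbolic group.

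*Other nonamenable groups.* Theorem 2 bounds $\ln(1/\rho)/\sqrt R$ above and below for Green balls. Does it converge on groups without Ancona's inequality, such as the product of a free group with $\mathbb Z$?

*Euclidean lattices.* Lemma 1 and the proof of Theorem 2 rely on nonamenability. Our results give no bound on the density in $\mathbb Z^d$.

## APPENDIX: PROOF OF LEMMA 1

(a) Since $\beta<1$, we have $g\in\ell^2$. Let $f=\min(g,\theta)$ and $\mathcal E(f,f')=\langle f,(I-P)f'\rangle$. Comparing increments edge by edge gives $\mathcal E(f,f)\le\mathcal E(f,g)=f(o)=\theta$. Therefore

$$(1-\beta)\theta^2|B_\theta|\le(1-\beta)\|f\|^2\le\mathcal E(f,f)\le\theta.$$

Conversely, the walk must visit $\partial B_\theta$. By Eq. (5), $1\le\Delta\theta|\partial B_\theta|\le\Delta^2\theta|B_\theta|$.

(b) The probability of stopping at $x$ after $k$ or more steps is at most $\sum_{i\ge k}p_i(o,x)\le C\beta^k$. The conditional mean is therefore at most $\sum_k\min(1,C\beta^k/h_A(x))$, which gives the claim.

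(c) If $o\in\bar A$, the claimed bound is nonpositive. Otherwise, let $G_{\bar A}$ be the Green function of the walk killed on $\bar A$. Reversibility, the strong Markov property and Eq. (5) give

$$\frac{G_{\bar A}(o,z)}{d_z}=\frac{G_{\bar A}(z,o)}{d_o}\ge g(z)-\max_{\bar A}g\ge g(z)-\Delta\max_Ag.$$

After any visit to $z$, the walk follows the given path and stops at $x$ with probability at least $\Delta^{-k}$. These events are disjoint for different visit times. Hence $h_A(x)\ge\Delta^{-k}G_{\bar A}(o,z)$.

(d) The potential $g$ may be almost constant on large regions, so we introduce a small killing rate. Put $L=2+\ln(2+1/\theta)$, $\zeta=1-1/L$, and

$$f(x)=\frac1{d_o}\sum_k\zeta^kp_k(x,o).$$

The terms with $k>CL$ contribute at most $\theta/2$ to $g$. So $f\ge\zeta^{CL}\theta/2\ge c\theta$ on $B_\theta$. Also $f=\zeta Pf$ away from $o$, and $f$ has its maximum at $o$.

Suppose $o\notin\bar A$. Let $\mu=\max_{\bar A}f\ge c\theta$ be attained at $x$. Then $x$ has a neighbor $y$ with $f(y)\ge\mu/\zeta$. Consider any later cluster $A'$ with $\max_{\bar A'}f\le\mu/\sqrt\zeta$. We have $y\notin\bar A'$, and consequently $x\in\partial A'$. The decomposition in (c), applied to the walk with killing, gives

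$$h_{A'}(x)\ge\frac{G_{\bar A'}(o,y)}{d_y}\ge f(y)-\frac\mu{\sqrt\zeta}\ge\frac\mu{2L}.$$

After at most $\bar b$ arrivals at $x$, the site $y$ is adjacent to the cluster. So the maximum exceeds $\mu/\sqrt\zeta$ after at most $2\bar bL/\mu$ particles on average.

Summing the resulting geometric series, the mean number of particles needed until $o\in\bar A$ is at most

$$\frac{2\bar bL}{c\theta(1-\sqrt\zeta)}\le\frac{CL^2}\theta.$$

At most $\bar b$ further particles fill the source. ∎
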